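# The Optimal Trade-off between Time and F-measure in Rule Induction with Negation, under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case cost of inducing text classifiers of the form "d contains some positive term and no negative term". Let the vocabulary have n terms and the training set N documents. For 0 ≤ β < 1/2 and any ε > 0, we give a randomized algorithm that comes within a factor O(N^β) of the best training F-measure in time 2^{(Γ+ε)n} poly(n, N), where

$$\Gamma=\max_{0\le u\le1}\big[H(u^s)-uH(u^{s-1})\big],\qquad s=\frac1{1-2\beta},$$

and H is the binary entropy. Under the randomized Strong Exponential Time Hypothesis (SETH), no algorithm achieves an exponent below Γ. In particular, the problem can be solved exactly in time 2^n poly(n, N), and under SETH a constant-factor approximation already needs base 2. The hard training sets have up to 2^{δn} documents, where δ > 0 is arbitrarily small.

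## 1 Introduction

Rule induction for text classification seeks a readable condition on the terms of a document that predicts its category.

Pietramala, Policicchio, Rullo and Sidhu [16] study conditions of the form

$$c\leftarrow\Big(\bigvee_{t\in Pos}t\in d\Big)\wedge\neg\Big(\bigvee_{t\in Neg}t\in d\Big).$$

They call MAX-F the problem of choosing Pos and Neg to maximize the F-measure on the training set. Their genetic algorithm, Olex-GA, searches among such classifiers, of which there are 3^n with Pos and Neg disjoint. They argue that MAX-F is NP-hard, and they expect further gains from parameter tuning.

NP-hardness does not say how much search a given quality requires. In this paper we find the exact exponent of that cost under randomized SETH, for every approximation ratio N^β with 0 ≤ β < 1/2. The lower bound applies to all randomized algorithms, and hence to Olex-GA under any tuning.

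The main difficulty in the upper bound is that terms may be correlated in arbitrary ways. If documents consist of independently drawn terms, one can guess a random subset of the terms that the optimal classifier allows. This gives the exponent Γ. If terms tend to occur together, such a guess destroys too many documents. We show that an adaptive guess, steered by a game-theoretic forecasting argument, attains the same exponent on every training set.

For the lower bound we encode a satisfying assignment in the set of allowed terms. The assignment remains locally recoverable after many of these terms are lost. No PCP theorem or gap hypothesis is needed.

We first state the problem and the main theorem (Section 2). We then give the algorithm (Section 3) and the lower bound (Section 4). Finally, we compare the resulting bounds (Section 5), discuss earlier work (Section 6) and conclude.

## 2 Basic Definitions and Problem Statement

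We are given:

1. a *vocabulary* V of n terms, however it was selected;
2. a *training set* TS of N documents, each identified with its set of vocabulary terms (distinct documents may have the same terms);
3. the nonempty set TS_c ⊆ TS of *positive* documents, the others being *negative*;
4. a fixed rational constant α ∈ (0, 1).

The classifier 𝓗(Pos, Neg) accepts the documents that meet Pos and avoid Neg. If 𝒟 is the set of accepted documents, its F-measure is

$$F=\frac{|\mathcal D\cap TS_c|}{(1-\alpha)|TS_c|+\alpha|\mathcal D|}.\tag{1}$$

PROBLEM MAX-F. Find Pos, Neg ⊆ V that maximize F. We denote the maximum by F\*.

For 0 < b ≤ u < 1, put

$$I(u,b)=H(b)-uH(b/u)=\int_u^1\log_2\frac{z}{z-b}\,dz .\tag{2}$$

A random set of bn terms lies inside a fixed set of un terms with probability 2^{−(I(u,b)+o(1))n}. For s ≥ 1, put

$$\Gamma(s)=\max_{0\le u\le 1}\big[H(u^s)-uH(u^{s-1})\big]=\sup_{0<u<1}I(u,u^s).$$

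Then Γ(1) = 1, and 0 < Γ(s) < 1 for s > 1. Taking u = 1/2 shows that Γ(s) → 1 as s → 1.

By SETH we always mean the randomized form of the hypothesis that originates in [13]. It states that for every ε > 0 there is a k such that no bounded-error algorithm solves k-SAT on ν variables in time O(2^{(1−ε)ν}). All guarantees below are required to hold with probability at least 2/3.

**Theorem 1.** *Let 0 ≤ β < 1/2 and s = 1/(1−2β).*

*(a) For every ε > 0 there are a constant c > 0 and a randomized algorithm for MAX-F that runs in time 2^{(Γ(s)+ε)n} poly(n, N) and guarantees both*

$$F\ge c\,N^{-\beta}F^*\qquad\text{and}\qquad F\ge c\,(F^*)^s .$$

*(b) Assume SETH, and let σ < Γ(s) and c > 0. No randomized algorithm running in time 2^{σn} poly(n, N) achieves either guarantee.*

## 3 An Algorithm to Approximate MAX-F

### 3.1 Exact Solution

**Proposition 1.** *MAX-F can be solved exactly in time and space 2^n poly(n, N).*

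*Proof.* Let p(S) and q(S) count the positive and the negative documents that avoid S ⊆ V. Put A = Neg and B = Pos ∪ Neg. The classifier has p(A) − p(B) true positives and q(A) − q(B) false positives. By (1), F ≥ λ if and only if

$$h(A)-h(B)\ge\lambda(1-\alpha)|TS_c|,\qquad\text{where } h=(1-\alpha\lambda)p-\alpha\lambda q.$$

The table g(B) = max_{A⊆B} h(A) satisfies g(B) = max{h(B), max_{t∈B} g(B∖{t})}. So we can maximize h(A) − h(B) over all pairs A ⊆ B within the stated bounds. It remains to try the O(N²) possible values λ of F. ∎

This proves Theorem 1(a) for β = 0. In the rest of this section s > 1.

### 3.2 Sampling the Allowed Terms

Call a term *allowed* if it is not in Neg. The next procedure guesses a set of allowed terms. Put κ = s − 1 and γ = Γ(s) ln 2.

**Proposition 2.** *Fix η ∈ (0, 1/2] and suppose that 12N ≤ e^{η²n}. There is a polynomial-time randomized procedure that reads a collection 𝒫 of at most N documents and outputs U′ ⊆ V with the following property.*

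*Let U ⊆ V, and let 𝒯 ⊆ 𝒫 be a nonempty collection of documents contained in U. With probability Ω(e^{−(γ+9η)n}/N), we have U′ ⊆ U and at least*

$$6^{-s}\,(|\mathcal T|/|\mathcal P|)^{\kappa}\,|\mathcal T|$$

*documents of 𝒯 are contained in U′.*

The procedure visits the terms in turn. At each term it chooses a *forecast* u ∈ (0, 1), which may be read as its belief that the term is in U. Write

$$\pi=u^s,\qquad\theta=u^{\kappa},\qquad\xi=\frac{1-\theta}{\theta}\ln\frac1{1-\theta}\in[0,1].$$

The term is kept with probability π and dropped otherwise. These outcomes incur the respective *charges*

$$c_1=\ln(1/u)-\xi,\qquad c_0=\ln\frac1{1-\pi}.$$

A document is *alive* while none of its terms has been dropped. Its weight W_d is the product of 1/u over its kept terms. If C is the total charge after i terms, let

$$\Phi=\frac1{|\mathcal P|}\sum_{d\text{ alive}}W_d^{\,s},\qquad K=\exp\big(\eta C-(\eta\gamma+6\eta^2)i\big).$$

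Let S₁(u) and S₀(u) be the values that Φ + K would take after keeping and after dropping the next term with forecast u. The procedure is shown in Figure 1.

> **Algorithm** Sample(𝒫)
>
> - set U′ = ∅ and C = 0; make all documents alive, with weight 1;
> - **for** each term t
>   - find u with |S₁(u) − S₀(u)| ≤ 1/n by bisection;
>   - with probability u^s, add t to U′, divide W_d by u for all d ∋ t, and add c₁ to C;
>   - otherwise, kill all d ∋ t and add c₀ to C;
> - **return** U′.

**Fig. 1.** Sampling a set of allowed terms

*Proof of Proposition 2.*

*Invariant.* Expanding the entropies in (2) gives

$$\pi c_1+(1-\pi)c_0=I(u,u^s)\ln2\le\gamma .$$

We use e^y ≤ 1 + y + y²e^{max(y,0)}. Since π ≤ u and η ≤ 1/2,

$$\pi e^{\eta c_1}+(1-\pi)e^{\eta c_0}\le1+\eta\gamma+\eta^2\Big[\sqrt u\,\big(1+\ln\tfrac1u\big)^2+\sqrt{1-\pi}\,\ln^2\tfrac1{1-\pi}\Big]\le1+\eta\gamma+6\eta^2 .$$

Thus K does not increase in expectation. The expectation of Φ is unchanged, because a kept term multiplies W_d^s by 1/π for each d containing it. Hence, for every u,

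$$\pi S_1(u)+(1-\pi)S_0(u)\le\Phi+K.\tag{3}$$

As u → 0, S₁ tends to infinity while S₀ stays bounded. As u → 1, the reverse holds. By continuity the required forecast exists. By (3), *both* outcomes then increase Φ + K by at most 1/n.

Initially Φ + K = 2. So on every run we have Φ + K ≤ 3 throughout, and at the end

$$\sum_{d\in\mathcal P,\;d\subseteq U'}W_d^{\,s}\le3|\mathcal P|,\qquad C\le(\gamma+6\eta)n+\frac{\ln3}{\eta}.\tag{4}$$

All charges are at least −1, so K ≥ e^{−O(n)}. Therefore S₁ − S₀ changes sign within an interval [2^{−O(n)}, 1 − 2^{−O(n)}], on which it is 2^{O(n)}-Lipschitz. Polynomially many bits of precision suffice for the bisection and the random choices.

*A guided run.* For the analysis, consider a second distribution Q on runs. It uses the same rule for forecasts. It drops every term outside U, and it keeps a term of U with probability θ. Under Q we always have U′ ⊆ U. Let

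$$\Psi=\sum_{d\in\mathcal T,\;d\subseteq U'}W_d^{\,\kappa}.$$

Each term of a document in 𝒯 is kept with probability u^κ, and then multiplies W_d^κ by u^{−κ}. Hence E_Q Ψ = |𝒯|. Weights are at least 1, so (4) gives Ψ ≤ 3N. Consequently

$$Q\big[\Psi\ge|\mathcal T|/2\big]\ge1/(6N).$$

By Hölder's inequality and (4), on this event the number of documents of 𝒯 inside U′ is at least

$$\frac{\Psi^s}{(3|\mathcal P|)^{\kappa}}\ge6^{-s}(|\mathcal T|/|\mathcal P|)^{\kappa}|\mathcal T|.$$

*Change of measure.* Let R be the true distribution on runs. For t ∈ U, put X_t = ξ if t is kept and X_t = ln(1−θ) if t is dropped. Comparing the two distributions step by step gives, on the support of Q,

$$\ln\frac{Q(U')}{R(U')}=C+\sum_{t\in U}X_t .$$

Under Q, given the past, X_t has mean 0, is at most 1, and has second moment at most 2. Its conditional exponential moment E e^{ηX_t} is therefore at most e^{2η²}. By Markov's inequality,

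$$Q\Big[\sum_{t\in U} X_t>3\eta n\Big]\le e^{-\eta^2n}\le\frac1{12N}.$$

So the runs with Ψ ≥ |𝒯|/2 and ΣX_t ≤ 3ηn have Q-probability at least 1/(12N). By (4), each of them satisfies R(U′) ≥ 3^{−1/η} e^{−(γ+9η)n} Q(U′). Summing over these runs completes the proof. ∎

### 3.3 The Complete Algorithm

*Proof of Theorem 1(a).* Choose a constant η ∈ (0, 1/2] small enough in terms of ε. If 12N > e^{η²n}, then 2^n is polynomial in N and we use Proposition 1.

Otherwise, let 𝒫 consist of the positive documents that contain a vocabulary term. Split V into ρ = ⌈2/ε⌉ nearly equal parts. We return the best of the following classifiers:

1. 𝓗(Pos, V∖U′), where U′ ranges over O(N e^{(γ+9η)n}) independent outputs of Sample(𝒫), and Pos ranges over the subsets of U′ that lie within a single part;
2. 𝓗({t}, V∖d), for t ∈ d ∈ 𝒫;
3. 𝓗(V, ∅).

The running time is as claimed.

We may assume F\* > 0. Fix an optimal classifier 𝓗(Pos\*, Neg\*), let 𝒯 be its set of true positives, and put U = V∖Neg\* and a = |𝒯|/|𝒫|. By (1), a ≥ (1−α)F\*. Again by (1), a classifier has F ≥ λF\* if it accepts only documents that the optimum accepts, including a fraction λ of 𝒯.

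With probability at least 2/3, some sampled U′ satisfies the conclusion of Proposition 2. Every document of 𝒯 inside U′ meets Pos\* ∩ U′. For one of the parts, at least a fraction 1/ρ of these documents meet Pos\* ∩ U′ within that part. Hence some classifier of type 1 has

$$F\ge6^{-s}\rho^{-1}a^{\kappa}F^*.$$

This is Ω((F\*)^s). If a ≥ N^{β−1/2}, then a^κ ≥ N^{−β}, so it is also Ω(N^{−β}F\*).

Suppose finally that a < N^{β−1/2}. If |𝒫| ≤ √N, then |𝒯| < N^β. The classifier of type 2 with d ∈ 𝒯 and t ∈ d ∩ Pos\* then has F ≥ F\*/|𝒯| ≥ N^{−β}F\*. If |𝒫| > √N, the classifier of type 3 has F ≥ N^{−1/2}, whereas F\* < N^{β−1/2}/(1−α). ∎

## 4 The Lower Bound

Let ℰ be a family of subsets of an n-element set V. Call U ⊆ V *free* if it contains no member of ℰ. We need the following auxiliary statement.

**Proposition 3.** *Assume SETH. Let 0 < b < u < 1 and 0 ≤ σ < I(u, b). No randomized algorithm running in time 2^{σn} poly(n, |ℰ|) distinguishes families that have a free set of size at least un from families whose free sets all have size less than bn.*

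Since I is continuous, it suffices to prove this with thresholds (u−ε)n and (b+ε)n for all sufficiently small ε > 0. Suppose an algorithm 𝒜 for these thresholds exists. In Sections 4.1–4.3 we use it to solve k-SAT.

### 4.1 Assignment Encoding

*Rates.* Put f(z, y) = z log₂(z/(z−y)). For 0 ≤ y < z, this function is nonincreasing in z and increasing in y. For an integer J, let z_λ = u^{λ/J} and

$$r_\lambda=(1-u^{1/J})\,f(z_{\lambda-1}+\varepsilon,\,b)-\varepsilon/J\quad(1\le\lambda\le J),\qquad r=\sum_\lambda r_\lambda .$$

As ε → 0 and J → ∞, r tends to the integral in (2). Fix ε small and J large so that all r_λ are positive and σ/r < 1 − 7ε.

*A local code.* Kopparty, Meir, Ron-Zewi and Saraf [15, Theorem 1.1] prove the following. There is τ > 0 such that, for infinitely many w, some binary linear code of length w and dimension w₀ ≥ (1−ε)w is locally correctable from a fraction τ of errors with q = w^{o(1)} queries. That is, any coordinate can be recovered with probability 2/3 by reading q positions of the corrupted word. We take τ ≤ ε and make the code systematic.

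We need one consequence:

(∗) *If G is a set of at least (1−τ)w coordinates, then every coordinate equals, on all codewords, a sum of at most q coordinates in G.*

To see this, take a uniformly random codeword, set its coordinates outside G to zero, and fix coins with which the corrector succeeds with probability at least 2/3. Suppose the target coordinate is never in the span of the queried coordinates of G. Then it is uniform given the answers, and the success probability is 1/2, a contradiction.

*A graph.* Put η = ετ/2, μ = ε/(2 ln(1/u)) and η₁ = η(1+1/μ)^{−J}. Let M = w². We use a D-regular bipartite multigraph between M *cells* and M *pools*, with D independent of w, such that:

(∗∗) *For every function from pools to [0, 1], all but η₁M cells have a neighborhood average within ε of the global average.*

A fixed power of the Margulis–Gabber–Galil expander on w² vertices [12] has normalized second singular value at most ε√η₁. This gives (∗∗) by Chebyshev's inequality.

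The constant w is chosen in Section 4.3. Only the next parameter, ℓ, grows with the formula.

*The array.* Each pool is a set of ℓ terms, and V is their disjoint union, so n = Mℓ. Each cell holds J strings, called *layers*, of lengths ⌊r_λℓ⌋. Let h be their total length.

Arrange the cells in a w × w array. Given a k-CNF formula on ν variables, take the least ℓ with w₀wh ≥ ν. An assignment is written in the first w₀ rows, padded with zeros. The other rows are obtained by applying the local code to each of the wh columns of bits.

*Terms.* A *slot* is a pair (e, λ) consisting of an edge and a layer. Let p = 1 − u^{1/(JD)}, so that

$$1-u^{1/J}\le Dp\le\ln(1/u)/J .$$

For each slot (e, λ) and each string m of length ⌊r_λℓ⌋, draw a subset Y_{e,λ}(m) of the pool at e. Every term is included with probability p, and all choices are independent.

An assignment of values to some cells selects one such set for each slot of those cells. It *avoids* E ⊆ V if all selected sets are disjoint from E.

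Put ζ = ℓ^{−1/3}. The assignment is *regular* if, for every pool and every j of the selected sets in that pool, the number of its terms outside these j sets lies in (1 ± ζ)(1−p)^j ℓ. Both properties pass to restrictions. By Hoeffding's inequality, any fixed assignment is regular with probability 1 − o(1).

### 4.2 Local Lists

Let B₀(i) = {i}, and let B_{λ+1}(i) consist of the cells that share a pool with a cell of B_λ(i). Thus |B_J(i)| ≤ D^{2J}.

**Proposition 4.** *There is a constant L, independent of w, such that the following holds with probability 1 − o(1). For every U ⊆ V with |U| ≥ (b+ε)n, all but ηM cells i take at most L values among the regular assignments to B_J(i) that avoid U.*

*Proof.*

*One layer.* Fix a cell i and a layer λ. For each of the D edges e at i, take subsets U_e ⊆ Z_e of its pool, subject to

$$\sum_e|U_e|\ge bD\ell,\qquad\sum_e|Z_e|\le(z_{\lambda-1}+\varepsilon)D\ell.\tag{5}$$

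Call a string m *plausible* if, for every e, the set Y_{e,λ}(m) avoids U_e and contains at least (p−3ζ)|Z_e| terms of Z_e.

Given its size, Y_{e,λ}(m) ∩ Z_e is a uniformly random subset of Z_e. So m is plausible with probability at most

$$2^{-(p-3\zeta)\sum_ef(|Z_e|,|U_e|)}\le2^{-(p-3\zeta)D\ell f(z_{\lambda-1}+\varepsilon,\,b)}\le2^{-(r_\lambda+\varepsilon/(2J))\ell}.$$

The first inequality is the log-sum inequality together with (5). The second holds for large ℓ.

Different strings are independent, and there are at most 3^{Dℓ} choices of the sets U_e and Z_e. Put L₁ = ⌈4DJ/ε⌉. The probability that some choice has L₁ plausible strings is at most

$$3^{D\ell}\,2^{-\varepsilon\ell L_1/(2J)}\le(3/4)^{D\ell}.$$

Assume from now on that this happens for no cell and no layer.

*Good cells.* Given U, let G₁ consist of the cells over whose pools U has average density at least b. By (∗∗), G₁ misses at most η₁M cells.

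Let G_{λ+1} consist of the cells of G_λ from which at most a fraction μ of the D² two-step walks end outside G_λ. By Markov's inequality, each step multiplies the number of missing cells by at most 1 + 1/μ. Hence G_J misses at most ηM cells.

*Induction.* Put L_{λ+1} = L₁L_λ^{D²}. We claim that, for i ∈ G_λ, the first λ layers of i take at most L_λ values among the regular assignments to B_λ(i) that avoid U.

Throughout, U_e is the part of U in the pool at e. For λ = 1, take Z_e to be the whole pool. Regularity shows that the first layer is plausible.

Now let i ∈ G_{λ+1}, and consider such an assignment to B_{λ+1}(i). Let Z_e consist of the terms of the pool at e that are not covered by the first λ layers of its neighbors in G_λ. Then U_e ⊆ Z_e. If t_e edges of this pool lead outside G_λ, regularity gives

$$|Z_e|/\ell\le(1+\zeta)(1-p)^{\lambda(D-t_e)}\le(1+\zeta)\big(z_\lambda+(t_e/D)\ln(1/u)\big).$$

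The average of t_e/D is at most μ. So (5) holds for layer λ+1 when ℓ is large. Applying regularity with and without the slot (e, λ+1) shows that layer λ+1 of i is plausible.

The sets Z_e are determined by the first λ layers of at most D² cells of G_λ, one of which is i. Each of these cells has at most L_λ possibilities by induction. This proves the claim, and we take L = L_J. ∎

### 4.3 Checking the Formula

*Fingerprints.* Regard a row or a column, briefly a *line*, as a word in 𝔽^w, where |𝔽| = 2^h. Put v = ⌈εw⌉. The *fingerprint* of a word has two components in 𝔽^v. One is its syndrome for a Reed–Solomon code of distance v+1. The other is its value under a uniformly random function 𝔽^w → 𝔽^v.

Distinct words with the same fingerprint differ in more than εw positions. Put L′ = ⌈(L+2)/ε⌉. With probability 1 − o(1), we also have:

(∗∗∗) *Given lists of at most L symbols at w−v or more positions, at most L′ words with any given fingerprint agree with all the lists.*

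Indeed, there are at most 2^w|𝔽|^{(L+1)w} choices of nonempty lists and a syndrome. Each choice admits at most L^w words. Any L′+1 words have the same random component with probability |𝔽|^{−vL′} ≤ |𝔽|^{−(L+2)w}. A union bound gives (∗∗∗), since w and L are constants.

*Remaining constants.* Choose an integer j with L′²(1−ε/2)^j ≤ τ/2, and a small δ > 0 as specified below. Then choose w so large that w ≥ max(4/ε, 1/δ) and max(j, kqL′^j) ≤ δw. This is possible because q = w^{o(1)}.

*The family ℰ.* We enumerate all guesses for the fingerprints of the 2w lines. There are 2^{4wvh} ≤ 2^{5εMh} guesses, and we build one family for each.

A *test* consists of a set ℛ of at most δw rows and a set 𝒞 of at most δw columns. Its *domain* is the union of the sets B_J(i) over the cells i of these lines. A *local solution* is a regular assignment to the domain such that:

1. the lines of the test have the guessed fingerprints;
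2. whenever identities of the local code express all variables of a clause as sums of bits from rows in ℛ, the resulting values satisfy the clause.

For each test, put into ℰ every subset of the pools adjacent to its domain that no local solution of the test avoids.

There is a constant number of tests. Each involves at most 2δMD^{2J} cells and 2δMD^{2J+1} pools. The random tables have size 2^{O(wh)}, and wh ≤ δMh. So we can choose δ small enough that the construction, together with the polynomial factor in the running time of 𝒜, costs at most 2^{εMh}.

*Completeness.* Suppose the formula is satisfiable, and fix the array of a satisfying assignment. With probability 1 − o(1) it is regular. Let U be the set of terms outside all its selected sets. Then |U| ≥ (1−ζ)un ≥ (u−ε)n.

For the correct guess, the array restricts to a local solution of every test, and this solution avoids U. Hence U is free.

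*Soundness.* Suppose the formula is unsatisfiable, and that Proposition 4 and (∗∗∗) hold. Assume that for some guess there is a free set U with |U| ≥ (b+ε)n. Then every test has a local solution that avoids U.

Proposition 4 gives lists of at most L values for all but ηM cells. Call a line *good* if at most εw of its cells lack a list. At most a fraction η/ε = τ/2 ≤ ε/2 of the rows are not good, and the same holds for columns.

The *candidates* of a good line are the words that have the guessed fingerprint and agree with the lists. There are at most L′ of them. A local solution that avoids U places a candidate on every good line of its test.

Two candidates for a row differ in at least εw/2 good columns. Choose j good columns independently at random. They fail to distinguish all candidates of a given good row with probability at most τ/2. So there are a set 𝒞 of at most j good columns and a set G of at least (1−τ)w good rows such that 𝒞 distinguishes the candidates of every row in G.

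By (∗), fix for each variable an expression as a sum of bits from at most q rows of G.

There are at most L′^j ways ω to choose candidates for the columns in 𝒞. Given ω, fill each row of G with its unique candidate that agrees with ω, or with zeros if there is none. The fixed expressions then define a truth assignment, which violates some clause C_ω.

Let ℛ contain all rows used by the expressions for the variables of all the clauses C_ω. Then |ℛ| ≤ kqL′^j ≤ δw, so (ℛ, 𝒞) is a test. Take a local solution of this test that avoids U. Its columns form some ω, and its rows in ℛ are the candidates that agree with ω. It therefore violates C_ω, contradicting condition 2.

*Running time.* Run 𝒜 for every guess, repeating it polynomially many times to reduce the error. Accept if it reports a large free set for some guess. We have n = (1/r + o(1))Mh and Mh ≤ (ν + O(1))/(1−ε). The total time is at most

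$$2^{\left(\frac{\sigma/r+6\varepsilon}{1-\varepsilon}+o(1)\right)\nu}.$$

The fraction in the exponent is smaller than 1 and does not depend on k. This contradicts SETH and proves Proposition 3. ∎

### 4.4 The Training Set

*Proof of Theorem 1(b).* We may assume σ ≥ 0. Since σ < Γ(s), there are u ∈ (0, 1) and 0 < b < u^s with σ < I(u, b). Take an instance (V, ℰ) of Proposition 3, and add one term t₀ to the vocabulary.

For an integer j to be chosen, put P = ⌈nb^{−j}⌉ and create:

- P positive documents, each consisting of t₀ and j independent uniform terms of V;
- P² negative documents with terms E ∪ {t, t₀}, for each E ∈ ℰ and each t ∈ V ∪ {t₀}.

Thus N = O(n³(|ℰ|+1) b^{−2j}).

*Completeness.* Let U be free with |U| ≥ un. The classifier 𝓗({t₀}, V∖U) rejects all negative documents. It accepts each positive document with probability at least u^j, and Pu^j ≥ n. By the Chernoff bound, F\* ≥ u^j/2 with probability 1 − o(1).

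*Soundness.* Suppose all free sets have size less than bn. For a fixed free set U, the expected number of positive documents inside U ∪ {t₀} is at most 2n. This number exceeds 12n with probability at most 2^{−12n}. So, with probability 1 − o(1), it is at most 12n for all free sets.

Consider any classifier with F > 0. Then t₀ ∉ Neg, and there is a term t ∈ Pos∖Neg.

If V∖Neg is free, (1) gives F ≤ 12n/((1−α)P) = O(b^j). Otherwise some E ∈ ℰ avoids Neg, and the classifier accepts the P² copies of E ∪ {t, t₀}. Then F ≤ 1/(αP) = O(b^j). In both cases F\* = O(b^j).

*The gap.* In the completeness case, the two guarantees of the theorem give, respectively,

$$F=\Omega\Big(\big(n^3(|\mathcal E|+1)\big)^{-\beta}(ub^{2\beta})^j\Big)\qquad\text{and}\qquad F=\Omega(u^{sj}).$$

Since b < u^s, both ub^{2β} and u^s exceed b. For a suitable j = O(log(n(|ℰ|+1))), either guarantee exceeds the soundness bound. For this j, N is polynomial in n and |ℰ|. Either algorithm would therefore contradict Proposition 3. ∎

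## 5 Performance Comparisons

Table 1 gives some values of the optimal base of the exponential. Exhaustive search over classifiers has base 3.

**Table 1.** Optimal base 2^{Γ(s)} under SETH (the last three values are numerical)

| Ratio | Guarantee with the same cost | Base |
|---|---|---|
| O(1) | F = Ω(F\*) | 2 |
| O(N^{1/6}) | F = Ω((F\*)^{3/2}) | ≈ 1.45 |
| O(N^{1/4}) | F = Ω((F\*)²) | ≈ 1.30 |
| O(N^{1/3}) | F = Ω((F\*)³) | ≈ 1.19 |

Since Γ(s) → 1 as s → 1, under SETH every ratio N^{o(1)} needs base 2. Proposition 1 finds the exact optimum at that cost. In contrast, every ratio N^β with β > 0 admits a base below 2.

Negative terms are responsible for this cost. If Neg is required to be empty, the splitting step of Section 3.3 alone gives ratio ρ in time 2^{n/ρ} poly(n, N), for every constant ρ. Without negation, constant ratios are thus available at bases arbitrarily close to 1.

## 6 Relation to Other Work

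*F-measure and rules.* The hardness argument in [16] identifies the case of pairwise disjoint terms with Knapsack. In that case, however, F is a ratio of two linear functions and can be maximized by sorting the terms by precision (see [11]). We do not rely on that argument.

Bai et al. [2] analyze greedy algorithms for ratios of submodular functions, which cover the F-measure without negation. Feldman et al. [8] prove that weak agnostic learning of conjunctions is NP-hard for the accuracy measure. Neither result determines the base of an exponential running time.

*Exponential-time approximation.* Cygan et al. [5] show that exact Hitting Set needs base 2 under SETH. Free sets are the complements of hitting sets.

The closest work is that of Esmer et al. [7]. They determine the cost of approximate brute force for monotone subset problems with a cardinality objective, and prove it optimal in an oracle model. Their bound comes from the same subset-guessing probability as (2). An oracle bound does not cover explicitly listed families, so we have proved Proposition 3 in full.

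Their algorithm does not apply to MAX-F, where the value of a set depends on the documents it contains and not on its size. Proposition 2 overcomes this obstacle. Trade-offs between time and approximation for graph problems are studied in [3].

*Techniques.* Several ingredients come from earlier work.

- Choosing a forecast so that a supermartingale cannot grow is the defensive forecasting of Vovk, Takemura and Shafer [17].
- Proposition 1 combines the usual linearization of a ratio with the usual recursion over subsets.
- Splitting the ground set to trade time for approximation appears in [6].
- The encoding combines superimposed codes [14], successive decoding [10], and the use of expanders to spread erasures [1].
- Using a few columns to choose among the candidates for rows follows Gopalan, Guruswami and Raghavendra [9].
- The positive documents in Section 4.4 form a randomized product in the style of Berman and Schnitger [4].

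## 7 Conclusions

Under randomized SETH, the optimal exponent for approximating MAX-F within O(N^β) is Γ(1/(1−2β)), for every 0 ≤ β < 1/2. The algorithms attaining it are unconditional. No tuning of Olex-GA, and no other search method, can improve this exponent unless SETH fails.

These are worst-case statements about the training F-measure, and they do not predict performance on benchmark corpora. Moreover, the hard instances have up to 2^{δn} documents, with δ > 0 arbitrarily small. We leave open whether the same exponents hold when N is polynomial in n.

## References

1. Alon, N., Edmonds, J., Luby, M.: Linear time erasure codes with nearly optimal recovery. In: Proc. FOCS (1995)
2. Bai, W., Iyer, R., Wei, K., Bilmes, J.: Algorithms for optimizing the ratio of submodular functions. In: Proc. ICML (2016)
3. Bansal, N., Chalermsook, P., Laekhanukit, B., Nanongkai, D., Nederlof, J.: New tools and connections for exponential-time approximation. Algorithmica 81 (2019)
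4. Berman, P., Schnitger, G.: On the complexity of approximating the independent set problem. Information and Computation 96 (1992)
5. Cygan, M., Dell, H., Lokshtanov, D., Marx, D., Nederlof, J., Okamoto, Y., Paturi, R., Saurabh, S., Wahlström, M.: On problems as hard as CNF-SAT. ACM Transactions on Algorithms 12(3) (2016)
6. Cygan, M., Kowalik, Ł., Wykurz, M.: Exponential-time approximation of weighted set cover. Information Processing Letters 109 (2009)
7. Esmer, B.C., Kulik, A., Marx, D., Neuen, D., Sharma, R.: Faster exponential-time approximation algorithms using approximate monotone local search. In: Proc. ESA (2022); arXiv:2206.13481
8. Feldman, V., Guruswami, V., Raghavendra, P., Wu, Y.: Agnostic learning of monomials by halfspaces is hard. SIAM Journal on Computing 41(6) (2012)
9. Gopalan, P., Guruswami, V., Raghavendra, P.: List decoding tensor products and interleaved codes. SIAM Journal on Computing 40(5) (2011)
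10. Grant, A.J., Rimoldi, B., Urbanke, R.L., Whiting, P.A.: Rate-splitting multiple access for discrete memoryless channels. IEEE Transactions on Information Theory 47(3) (2001)
11. Hansen, P., Poggi de Aragão, M.V., Ribeiro, C.C.: Hyperbolic 0–1 programming and query optimization in information retrieval. Mathematical Programming 52 (1991)
12. Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bulletin of the AMS 43(4) (2006)
13. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. Journal of Computer and System Sciences 62(2) (2001)
14. Kautz, W., Singleton, R.: Nonrandom binary superimposed codes. IEEE Transactions on Information Theory 10(4) (1964)
15. Kopparty, S., Meir, O., Ron-Zewi, N., Saraf, S.: High-rate locally correctable and locally testable codes with sub-polynomial query complexity. Journal of the ACM 64(2) (2017); arXiv:1504.05653
16. Pietramala, A., Policicchio, V.L., Rullo, P., Sidhu, I.: A genetic algorithm for text classification rule induction. In: ECML PKDD 2008, Part II. LNAI, vol. 5212, pp. 188–203. Springer (2008)
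17. Vovk, V., Takemura, A., Shafer, G.: Defensive forecasting. In: Proc. AISTATS (2005)
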